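\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[bf]{caption}
\usepackage[toc,page]{appendix}
\usepackage{hyperref}

\title{The Gap Between the Two Macro F1 Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{a note}

\begin{document}
\maketitle

\begin{abstract}
Two different metrics go by the name `macro F1'. Opitz and Burst showed that their difference has supremum $0.5$ (slightly less for an odd number of classes), using examples in which one score vanishes and the data become arbitrarily imbalanced. We determine what happens away from this limit. First, for every number of classes, we find the closure of the set of all attainable pairs of scores. Second, we find the supremum of the difference for every class distribution, and give it in closed form for every bound on the imbalance ratio. On balanced data the best constant is $\varphi^{-5/2}\approx0.3003$, where $\varphi$ is the golden ratio.
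\end{abstract}

\section{Introduction}
We ask how far `averaged F1' and `F1 of averages' can lie apart once one of the two scores, or the data set, is known.

\paragraph{Preliminaries} Let $n\geq2$ and let $m\in\mathbb N_0^{n\times n}$ be a confusion matrix: $m_{ij}$ counts the examples of class $j$ that receive the label $i$. Write $b_i$ for the sum of row $i$ and $c_i$ for the sum of column $i$ (the size of class $i$). Precision, recall and F1 of class $i$ are
\[
P_i=\frac{m_{ii}}{b_i},\qquad R_i=\frac{m_{ii}}{c_i},\qquad F1_i=H(P_i,R_i),\qquad\text{where } H(p,r)=\frac{2pr}{p+r}
\]
and $0/0=0$. If no class is empty, the \emph{class distribution} is $\pi_i=c_i/\sum_lc_l$ and the \emph{imbalance ratio} is $\max_ic_i/\min_ic_i$. Data with ratio $1$ are \emph{balanced}.

\paragraph{The two scores} With the names and symbols of \cite{ob}, averaged F1, F1 of averages\footnote{The latter appears, for instance, in \cite{sl}. See \cite{opitz} for a later comparison of the two metrics, which quotes the bound $0.5$.} and their difference are
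\[
\mathcal F_1=\frac1n\sum_iH(P_i,R_i),\qquad
\mathbb F_1=\frac1nH\Big(\sum_iP_i,\sum_iR_i\Big),\qquad
\Delta=\mathbb F_1-\mathcal F_1 .
\]
We use the same formulas for any \emph{configuration} of $n$ pairs $(P_i,R_i)\in[0,1]^2$, whether or not it comes from a matrix.

\paragraph{The known bound} Opitz and Burst \cite{ob} prove that $\Delta\geq0$\footnote{This is also a form of Milne's inequality \cite{milne}. The converses of that inequality in \cite{ak} use neither the bounds $P_i,R_i\leq1$ nor class sizes.} and that
\begin{equation}\label{eq:ob}
\sup_m\Delta=\begin{cases}\frac12,&n\text{ even},\\[2pt] \frac12-\frac1{2n^2},&n\text{ odd}.\end{cases}
\end{equation}
We know of no later sharpening. Along their extremal matrices, $\mathcal F_1\to0$ and the imbalance ratio tends to infinity. For balanced data they give simulations.

Below we state the sharp bounds and then evaluate them in some examples.

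\section{Mathematical analysis}
\paragraph{Theorem} For every $n\geq2$:
\begin{enumerate}
\item \emph{(Given score.)} For $x\in[0,1]$ write $nx=j+f$ with $j\in\{0,\dots,n-1\}$ and $f\in[0,1]$, and put
\[
U_n(x)=\frac1nH\Big(\Big\lceil\frac{n+j}2\Big\rceil,\ \Big\lfloor\frac{n+j}2\Big\rfloor+\frac f{2-f}\Big).
\]
The closure of the set of pairs $(\mathcal F_1,\mathbb F_1)$ of all $m\in\mathbb N_0^{n\times n}$ is
\[
\{(x,y):0\leq x\leq1,\ x\leq y\leq U_n(x)\}.
\]
In particular $\mathbb F_1\leq(1+\mathcal F_1)/2$, and $\mathbb F_1\leq1/(2-\mathcal F_1)$ if $n=2$.

\item \emph{(Given data set.)} For integers $1\leq k\leq n/2$, the function
\[
\Phi_k(t)=\sum_{i=1}^k\frac{t_i}{1+t_i}-\frac{k^2}{n+\sum_{i=1}^k1/t_i}
\]
is concave on the box $T_k=\{t\in[1,\infty)^k: k^2(1+1/t_i)^3\leq(n+1/t_i)^2\ \forall i\}$. For class sizes $1\leq c_1\leq\dots\leq c_n$ with distribution $\pi$, put
\begin{equation}\label{eq:gamma}
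\Gamma(\pi)=\frac2n\max_{1\leq k\leq n/2}\ \max\Big\{\Phi_k(t):t\in T_k,\ \sum_{i=1}^k\pi_it_i=1\Big\}.
\end{equation}
Then, over all matrices with these class sizes,
\[
\Gamma(\pi)-\frac4{c_1}\ \leq\ \max_m\Delta\ <\ \Gamma(\pi).
\]
Hence $\Gamma(\pi)$ is the supremum of $\Delta$ over all matrices with class distribution $\pi$.

\item \emph{(Given imbalance.)} For $\rho\geq1$, over all matrices with imbalance ratio at most $\rho$,
\[
\sup_m\Delta=\max_{1\leq k\leq n/2}\frac{2k(n-k)}{n(1+p_k)(n+kp_k)},\qquad p_k=\frac k{k+\rho(n-k)} .
\]

\item \emph{(Balanced data.)} Over all balanced matrices, with $\varphi=(1+\sqrt5)/2$,
\[
\sup_m\Delta=\max_{1\leq k\leq n/2}\frac{2nk(n-k)}{(n+k)(n^2+k^2)}\ \leq\ \varphi^{-5/2}=0.30028\ldots
\]
This supremum tends to $\varphi^{-5/2}$ as $n\to\infty$. For each $n$, the uniform distribution minimises $\Gamma$.
\end{enumerate}
The bound \eqref{eq:ob} follows from (1.), because $U_n(x)-x$ is largest at $x=0$. It is also the limit of (3.) as $\rho\to\infty$. Parts (2.)--(4.) rest on the next Lemma, whose first half is the Lemma of \cite{ob} rewritten as a variance. All proofs are given in the appendix.

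\paragraph{Lemma}
\begin{enumerate}
\item[(a)] For a configuration that is not identically zero, let $w_i=P_i+R_i$, $\lambda_i=R_i/w_i$ and $\lambda=\sum_iR_i/\sum_iw_i$. Omitting terms with $w_i=0$,
\begin{equation}\label{eq:var}
\frac n2\Delta=\sum_iw_i(\lambda_i-\lambda)^2=\min_{u\in\mathbb R}\sum_iw_i(\lambda_i-u)^2 .
\end{equation}
\item[(b)] For $t\in[0,\infty)^n$, let $G(t)$ be the value of $\frac n2\Delta$ at the configuration
\begin{equation}\label{eq:conf}
(P_i,R_i)=\begin{cases}(1,t_i),&t_i\leq1,\\(1/t_i,1),&t_i\geq1.\end{cases}
\end{equation}
Every matrix without empty classes satisfies $\frac n2\Delta\leq G(b_1/c_1,\dots,b_n/c_n)$. For any positive integers $b_i,c_i$ with $\sum_i b_i=\sum_i c_i$, some matrix with these row and column sums attains equality.
\end{enumerate}

\noindent In words:
\begin{itemize}
\item Among classifiers that use every label a prescribed number of times, the most accurate one has the largest $\Delta$.
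\item The worst case on a given data set has a simple shape. The $k\leq n/2$ rarest classes get recall $1$ and precision $1/t_i$. Every other class is predicted very seldom, but then always correctly.
\item By \eqref{eq:var}, $\Delta=0$ exactly when $P_i/R_i$ is the same for all classes with $m_{ii}>0$.\footnote{The criterion in part 2 of the Theorem of \cite{ob}, namely $P_i=R_i$ for all $i$, is correct when the diagonal is positive but can fail otherwise. The matrix with rows $(1,1)$ and $(0,0)$ has $P_1\neq R_1$ and $\mathcal F_1=\mathbb F_1=1/3$.}
\end{itemize}

\section{Numerical examples}
Part (1.) turns a reported score into an interval for the other one. If $\mathbb F_1=0.8$, then $\mathcal F_1\in[0.6,0.8]$ for any number of classes, and $\mathcal F_1\in[0.75,0.8]$ for two classes. The implementation example of \cite{ob}, with $\mathcal F_1=1/51$ and $\mathbb F_1=51/101$, lies exactly on the curve $U_2$.

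\begin{table}[!htb]
\begin{minipage}{.6\linewidth}
\centering
\begin{tabular}{c|ccccc}
$n$&$\rho=1$&$2$&$10$&$100$&$\infty$\\\hline
2&0.267&0.321&0.438&0.493&0.500\\
3&0.300&0.347&0.418&0.442&0.444\\
4&0.282&0.321&0.438&0.493&0.500\\
13&0.298&0.350&0.444&0.491&0.497
\end{tabular}
\caption{$\sup\Delta$ by imbalance ratio.}\label{tab:sup}
\end{minipage}%
\begin{minipage}{.4\linewidth}
\centering
\begin{tabular}{c|c|c|c}
&a&b&c\\\hline
a&100&99&99\\
b&0&1&0\\
c&0&0&1
\end{tabular}
\caption{$\mathbb F_1=0.473$, $\mathcal F_1=0.181$.}\label{tab:ex}
\end{minipage}
\end{table}

\paragraph{Imbalanced data sets} Table \ref{tab:sup} evaluates (3.); its last column is \eqref{eq:ob}. For two classes, (2.) reads
\[
\Gamma(\pi)=\frac1{(1+\pi_1)(2+\pi_1)},
\]
which is about $0.465$ for a split of 5\% against 95\%.

\paragraph{Balanced data sets} The simulations in \cite{ob} produce differences of up to 0.8 percentage points for $n=4$ and 1.7 for $n=13$. The worst cases are 28.2 and 29.8 points. Table \ref{tab:ex} shows that, for $n=3$, 100 examples per class suffice to come within one point of the supremum.

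\section{Discussion and conclusion}
The two macro F1 scores constrain each other more than the constant $0.5$ suggests: $1-\mathcal F_1$ is never more than twice $1-\mathbb F_1$. Balancing the data gives the smallest possible worst case, but this is still about 30 percentage points. Part (4.) also applies after the prevalence calibration of \cite{opitz}, which rescales the columns of $m$ to equal sums. Thus neither balancing nor calibration makes the two formulas interchangeable.

We have fixed the score and the class distribution separately, and have not determined the sharp bound when both are fixed. The inequalities in (1.) hold for every configuration, and so also for multi-label tasks. Parts (2.)--(4.) concern single-label tasks.

\newpage
\begin{appendices}
\section{Proof Lemma}
(a) Let $W=\sum_iw_i$, so that $\sum_iw_i\lambda_i=W\lambda$. We have $\frac12H(P_i,R_i)=w_i\lambda_i(1-\lambda_i)$ and $\frac n2\mathbb F_1=W\lambda(1-\lambda)$. Therefore
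\begin{equation}\label{eq:var2}
\frac n2\Delta=\sum_iw_i\lambda_i^2-W\lambda^2=\sum_iw_i(\lambda_i-\lambda)^2 .
\end{equation}
The weighted mean $\lambda$ minimises the weighted sum of squares, which gives \eqref{eq:var}.

\medskip\noindent
(b) Put $t_i=b_i/c_i$. If $m_{ii}>0$, then $\lambda_i=t_i/(1+t_i)$ both for $m$ and for \eqref{eq:conf}. Since $m_{ii}\leq\min(b_i,c_i)$, each weight $w_i$ of $m$ is at most the corresponding weight of \eqref{eq:conf}. The minimum in \eqref{eq:var} is non-decreasing in the weights, so the inequality follows. (If the diagonal is zero, then $\Delta=0\leq G$.)

For equality, take a non-negative integer matrix with row sums $\max(b_i-c_i,0)$ and column sums $\max(c_i-b_i,0)$. It exists because the totals agree. Its diagonal is zero, because for each $i$ its row $i$ or its column $i$ vanishes. Now put $\min(b_i,c_i)$ on the diagonal. The result has the required sums and realises \eqref{eq:conf}. \qed

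\section{Proof Theorem 1.}
As in \cite{ob}, we optimise over all configurations and then approximate the optimum by matrices. Let $v(f)=f/(2-f)$. On $[0,1]$ this function is convex, with $H(1,v(f))=f$ and $v(f)\leq f$. When $nx$ has two representations $j+f$, both give the same $U_n(x)$, since $H$ is symmetric.

\paragraph{Upper bound} Take a configuration with $\mathcal F_1=x$ and write $p=\sum_iP_i$, $r=\sum_iR_i$. We modify it, keeping $\mathcal F_1$ fixed and never decreasing $H(p,r)$.

\medskip\noindent
(i) \emph{Make $\max(P_i,R_i)=1$ for each $i$.} If $F1_i=0$, one coordinate is $0$ and we raise the other to $1$. Otherwise let $(\alpha,\beta)=(1/P_i,1/R_i)$ vary on the segment $\alpha+\beta=2/F1_i$, $\alpha,\beta\geq1$. With $p',r'\geq0$ the sums over the other classes,
\[
\frac2{H(p,r)}=\frac1p+\frac1r=\frac\alpha{p'\alpha+1}+\frac\beta{r'\beta+1}.
\]
This is concave, so it is smallest at an endpoint, where $\alpha=1$ or $\beta=1$. Every class now has the form $(1,v(f_i))$ or $(v(f_i),1)$, where $f_i=F1_i$.

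\medskip\noindent
(ii) \emph{Make all but at most one $f_i$ equal to $0$ or $1$.} Suppose $f_i,f_l\in(0,1)$ with $i\neq l$. Vary them in $[0,1]$ with fixed sum. If the two classes have the same form, then one of $p,r$ is constant and the other is convex, hence largest at an endpoint. If they have different forms, then
\[
\frac1p+\frac1r=\frac1{a+v(f_i)}+\frac1{a'+v(f_l)}\qquad\text{with constants }a,a'\geq1 .
\]
The derivative of $1/(a+v(f))$ is $-2/(2a-(a-1)f)^2$, which is non-increasing. So $1/p+1/r$ is concave, hence smallest at an endpoint. In both cases, moving to that endpoint reduces the number of classes with F1 in $(0,1)$. We repeat this as long as possible.

\medskip\noindent
(iii) Exchanging precision and recall throughout if necessary, we are left with one class $(1,v(f))$, with $j$ further classes $(1,1)$, and otherwise only with classes $(1,0)$ and $(0,1)$. Thus $p$ is an integer and $p+r=n+j+v(f)$. For a fixed sum, $H(p,r)$ decreases in $|p-r|=|2p-(n+j)-v(f)|$. As $v(f)\in[0,1]$, this is smallest for $p=\lceil(n+j)/2\rceil$. Hence $\mathbb F_1\leq U_n(x)$. The bound $\mathbb F_1\geq x$ follows from \eqref{eq:var}.

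\paragraph{Every point is a limit} Fix $x$ and let $d=\lfloor(n+j)/2\rfloor$, so that $\max(1,j)\leq d\leq n-1$. For $f_1,\dots,f_n\in(0,1)$ define a real matrix $M$ as follows. Put $M_{il}=1$ for $i\leq d<l$, let the other off-diagonal entries be $0$, and put
\[
M_{ii}=\frac{f_i}{2(1-f_i)}\cdot\begin{cases}n-d,&i\leq d,\\ d,&i>d.\end{cases}
\]
Then $(P_i,R_i)$ is $(v(f_i),1)$ for $i\leq d$ and $(1,v(f_i))$ for $i>d$.

Along the path $(1-s)M+sM^\top$, $0\leq s\leq\frac12$, each $F1_i=2M_{ii}/(b_i+c_i)$ is constant. At $s=\frac12$ the matrix is symmetric, so $\Delta=0$. Thus $\mathbb F_1$ takes every value between $\mathcal F_1(M)$ and $\mathbb F_1(M)$. Both scores are scale invariant, and continuous at matrices with positive diagonal. By rational approximation, all these pairs are limits of pairs of integer matrices.

Now let $f_1,\dots,f_j\to1$, $f_n\to f$ and all other $f_i\to0$. Then $\mathcal F_1(M)\to x$, $p\to n+j-d$ and $r\to d+v(f)$. So $\mathbb F_1(M)\to U_n(x)$, and the closure contains $\{x\}\times[x,U_n(x)]$.

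\paragraph{Special cases} From $H(p,r)\leq(p+r)/2$ and $v(f)\leq f$ we get $U_n(x)\leq(1+x)/2$. For $n=2$, substitution gives $2/(4-f)$ if $j=0$ and $2/(3-f)$ if $j=1$. Both equal $1/(2-x)$.

Finally, $U_n(0)$ is the right side of \eqref{eq:ob}, and $U_n(x)-x\leq U_n(0)$. For even $n$, or for $x\geq1/n$, this follows from $U_n(x)-x\leq(1-x)/2$. For odd $n$ and $x<1/n$, put $a=(n+1)/2\geq2$ and use $v(f)\leq f$ together with $\partial_rH(a,r)=2a^2/(a+r)^2\leq8/9$ for $r\geq a-1$. \qed

\section{Proof Theorem 2.}
Preliminaries: let $\Omega=\{t\in[0,\infty)^n:\sum_i\pi_it_i\leq1\}$. This set is compact and $G$ is continuous. We show that
\begin{enumerate}
\item $T_k$ is a box on which $\Phi_k$ is concave;
\item $\max_\Omega G=\frac n2\Gamma(\pi)$;
\item matrices with class sizes $c_i$ come within $4/c_1$ of $\Gamma(\pi)$, but do not reach it.
\end{enumerate}
For the configuration \eqref{eq:conf} we have $w_i\in[1,2]$ and $\lambda_i=t_i/(1+t_i)$. If $t_1,\dots,t_k\geq1$, then \eqref{eq:var2} gives
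\begin{equation}\label{eq:GPhi}
G(t_1,\dots,t_k,0,\dots,0)=\Phi_k(t_1,\dots,t_k).
\end{equation}
At configurations with all $w_i>0$, differentiating the definition of $\Delta$ gives
\begin{equation}\label{eq:grad}
\frac n2\frac{\partial\Delta}{\partial P_i}=\lambda^2-\lambda_i^2,\qquad
\frac n2\frac{\partial\Delta}{\partial R_i}=(1-\lambda)^2-(1-\lambda_i)^2 .
\end{equation}
So the right derivative of $G$ with respect to $t_i$ is
\begin{equation}\label{eq:D}
D_i=\begin{cases}(\lambda_i-\lambda)(2-\lambda_i-\lambda),&t_i<1,\\[4pt]
\dfrac{\lambda_i^2-\lambda^2}{t_i^2}=\dfrac{1-\lambda^2w_i^2}{(1+t_i)^2},&t_i\geq1.\end{cases}
\end{equation}
For $t_i>1$ it is a two-sided derivative.

\subsection*{Proof 1.}
The function $(1+p)^3/(n+p)^2$ increases for $p\geq0$, so $T_k=[\tau,\infty)^k$ for some $\tau\geq1$. Since $k^2(3/2)^3\leq4k^2\leq n^2$, we have $\tau\leq2$. Also $L_k=\pi_1+\dots+\pi_k\leq k/n\leq\frac12$. Hence
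\begin{equation}\label{eq:feas}
(1/L_k,\dots,1/L_k)\text{ is feasible in the $k$-th problem of \eqref{eq:gamma}.}
\end{equation}
With $W=n+\sum_{i\leq k}1/t_i$, the second derivative of $\Phi_k$ in a direction $u$ is
\[
2\sum_{i\leq k}\frac{u_i^2}{t_i^3}\Big(\frac{k^2}{W^2}-\frac1{(1+1/t_i)^3}\Big)-\frac{2k^2}{W^3}\Big(\sum_{i\leq k}\frac{u_i}{t_i^2}\Big)^2 .
\]
It is non-positive on $T_k$, because $W\geq n+1/t_i$ for each $i$. \qed

\subsection*{Proof 2.}
By \eqref{eq:GPhi}, $\max_\Omega G\geq\frac n2\Gamma(\pi)$. For the converse, let $t$ maximise $G$ on $\Omega$. Call class $i$ \emph{active} if $t_i>0$. Some class is active, since $G(0)=0<G(1/\pi_1,0,\dots,0)$. We derive two optimality conditions, in (i) and (ii), and then use them to locate $t$.

\medskip\noindent
(i) \emph{Switching a class off.} Fix an active class $i$ and put
\[
V=\sum_{l\neq i}w_l,\qquad \mu=\frac1V\sum_{l\neq i}R_l .
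\]
Splitting class $i$ off the variance \eqref{eq:var} gives
\begin{equation}\label{eq:split}
G=\sum_{l\neq i}w_l(\lambda_l-\mu)^2+\frac{Vw_i}{V+w_i}(\lambda_i-\mu)^2,\qquad
\lambda_i-\lambda=\frac V{V+w_i}(\lambda_i-\mu).
\end{equation}
Replacing $t_i$ by $0$ keeps us in $\Omega$ and turns $(w_i,\lambda_i)$ into $(1,0)$. By optimality,
\[
w_i(\lambda_i-\mu)^2\geq\frac{V+w_i}{V+1}\,\mu^2\geq\mu^2 .
\]
If $0<\lambda_i\leq\mu$, then $0\leq\mu-\lambda_i\leq\mu(1-\lambda_i)$. The left side would then be at most $\mu^2w_i(1-\lambda_i)^2=\mu^2P_i(1-\lambda_i)<\mu^2$. So $\lambda_i>\mu$, and
\begin{equation}\label{eq:A}
\lambda_i-\mu\geq\frac\mu{\sqrt{w_i}} .
\end{equation}
By \eqref{eq:split} and \eqref{eq:D}, every active class has $\lambda_i>\lambda$ and $D_i>0$. The second fact forces $\sum_i\pi_it_i=1$. The first shows that some class is inactive, since $\lambda$ is a weighted mean of the $\lambda_i$.

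The function $G$ is symmetric, and sorting $t$ in decreasing order does not increase $\sum_i\pi_it_i$. So from now on assume $t_1\geq\dots\geq t_n=0$. Let $k$ be the number of entries greater than $1$. From $\sum_i\pi_it_i=1$ we get $1\leq k\leq n-1$ and
\begin{equation}\label{eq:budget}
\sum_{l\leq k}\pi_l(t_l-1)=\sum_{l>k}\pi_l(1-t_l).
\end{equation}

\medskip\noindent
(ii) \emph{Moving predictions between classes.} Let $l\leq k$ and $i\neq l$. Raising $t_i$ by $\varepsilon/\pi_i$ and lowering $t_l$ by $\varepsilon/\pi_l$ keeps us in $\Omega$ for small $\varepsilon>0$. Hence $D_i/\pi_i\leq D_l/\pi_l$. Since $(1+t_l)^2\geq8(t_l-1)$ and $w_l\geq1$,
\begin{equation}\label{eq:B}
\frac{D_i}{\pi_i}\,\pi_l(t_l-1)\leq(t_l-1)D_l\leq\frac{1-\lambda^2}8 .
\end{equation}

\medskip\noindent
(iii) \emph{We have $t_{k+1}=0$.} Suppose that $i=k+1$ is active, and take $V,\mu$ as in (i). We have $\mu V\geq k\geq1$. Since $\lambda_i\leq\frac12$ and $w_i\leq2$, \eqref{eq:A} gives $\mu\leq1/(2+\sqrt2)<\frac3{10}$. Hence $V>\frac{10}3$ and $V/(V+w_i)>\frac58$.

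The right side of \eqref{eq:budget} is at least
\[
\pi_i\sum_{l\neq i}(1-R_l)\geq\pi_i\sum_{l\neq i}(P_l-R_l)=\pi_iV(1-2\mu).
\]
Summing \eqref{eq:B} over $l\leq k$ therefore gives $D_iV(1-2\mu)\leq k/8\leq\mu V/8$, and so
\begin{equation}\label{eq:small}
D_i<\frac{5\mu}{16}<\frac6{64}.
\end{equation}
We now bound $D_i$ from below, using $\lambda<\lambda_i\leq\frac12$ and \eqref{eq:D}, \eqref{eq:split}, \eqref{eq:A}.
\begin{itemize}
\item If $t_i<1$, then $D_i\geq\lambda_i-\lambda>\frac58\cdot\frac\mu{\sqrt2}>\frac{5\mu}{16}$.
\item If $t_i=1$, then $\frac12-\lambda>\frac58\cdot\frac15=\frac18$, so $D_i=\frac14-\lambda^2>\frac7{64}$.
\end{itemize}
Both cases contradict \eqref{eq:small}.

Thus $G(t)=\Phi_k(t_1,\dots,t_k)$ and $\sum_{i\leq k}\pi_it_i=1$. It remains to show that $k\leq n/2$ and $(t_1,\dots,t_k)\in T_k$. For $k=1$ this holds because $t_1=1/\pi_1\geq2$. Assume $k\geq2$.

\medskip\noindent
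(iv) \emph{We have $k\leq n/2$.} Put
\[
z=n-k,\qquad w=w_k=1+1/t_k,\qquad s=\sqrt w,\qquad\theta=(k-1)/k .
\]
For $i=k$ we have $\lambda_k=1/w$ and $\mu=(k-1)/V$. So \eqref{eq:A} says $V\geq(k-1)(w+s)$. On the other hand $V\leq z+(k-1)w$, since $w$ is the largest weight. Hence
\begin{equation}\label{eq:z}
z\geq(k-1)s,\qquad \frac1\lambda=\frac{V+w}k\geq w+\theta s .
\end{equation}
As $s>1$ and $z$ is an integer, $z\geq k$.

\medskip\noindent
(v) \emph{We have $t_k\geq\frac32$.} Suppose $1<t_k<\frac32$. Then $s>\sqrt{5/3}>\frac54$. By \eqref{eq:budget}, $\sum_{l<k}\pi_l(t_l-1)\geq\pi_k(z-\frac12)$. Sum \eqref{eq:B} with $i=k$ over $l<k$, and insert \eqref{eq:D}:
\[
\frac{8(z-\frac12)}{k-1}\leq(1+t_k)^2\,\frac{1-\lambda^2}{1-\lambda^2w^2}=(1+t_k)^2\Big(1+\frac{w^2-1}{\lambda^{-2}-w^2}\Big).
\]
By \eqref{eq:z}, $\lambda^{-2}-w^2\geq\theta w(2s+\theta)$. Moreover $(1+t_k)^2(w^2-1)/w=2t_k+3+1/t_k\leq\frac{20}3$. Therefore
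\begin{equation}\label{eq:contra}
\frac{8(z-\frac12)}{k-1}\leq\frac{25}4+\frac{20}{3\theta(\frac52+\theta)} .
\end{equation}
The left side is at least $8+\frac4{k-1}$, because $z\geq k$. It is also at least $10-\frac4{k-1}$, because $z\geq\frac54(k-1)$. So the two sides of \eqref{eq:contra} compare as follows:
\[
\begin{array}{c|c|c}
k&\text{left side at least}&\text{right side at most}\\\hline
2&12&25/4+40/9<12\\
3&10&25/4+60/19<10\\
\geq4&9&25/4+320/117<9
\end{array}
\]
Each row is a contradiction.

\medskip\noindent
(vi) \emph{We have $(t_1,\dots,t_k)\in T_k$.} Since $t_k$ is the smallest of these entries, it suffices to show $kw^{3/2}\leq n-1+w$. With $e=w^{3/2}-2$, this reads
\[
ke\leq(w-1)+(z-k).
\]
It is clear if $e\leq0$. If $e>0$, then $s>2^{1/3}>\frac54$. By \eqref{eq:z}, $4z>5(k-1)$, hence $4z\geq5k-4$. Together with $z\geq k$ this gives $z-k\geq\frac14\max(k-4,0)$.

By (v), $w\leq\frac53$. Since $(5/3)^{3/2}<\frac{13}6$, we get $e<\frac16$. Also $4e\leq w-1$, because $4w^{3/2}-w-7$ increases for $w\geq1$ and is negative at $w=\frac53$. Thus
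\[
ke\leq4e+e\max(k-4,0)\leq(w-1)+(z-k).
\]
This proves $\max_\Omega G\leq\frac n2\Gamma(\pi)$. \qed

\subsection*{Proof 3.}
\emph{Upper bound.} Let $m$ have class sizes $c_i$ and put $t_i=b_i/c_i$. Then $t\in\Omega$, so the Lemma gives $\frac n2\Delta\leq G(t)\leq\frac n2\Gamma(\pi)$. The second inequality is strict unless $t$ is a maximiser.

If $t$ is a maximiser, then by (i) some $t_l$ is $0$, and the mean $\lambda$ of \eqref{eq:conf} is positive. Class $l$ has weight $1$ in \eqref{eq:conf} but weight $0$ in $m$. Taking $u=\lambda$ in \eqref{eq:var} for $m$ gives $\frac n2\Delta\leq G(t)-\lambda^2$. So $\Delta<\Gamma(\pi)$ in both cases.

\medskip\noindent
\emph{Lower bound.} Let $t$ be the sorted maximiser from Proof 2. Put $\eta=1/c_1$ and $t_i'=(1-\eta)t_i+\eta$. The numbers $c_it_i'$ sum to $\sum_ic_i$. They are at least $c_i$ for $i\leq k$, and lie in $[1,c_i]$ for $i>k$. Round each of them up or down to an integer $b_i$ so that the sum is preserved. The same bounds hold for the $b_i$, and $t_i''=b_i/c_i$ satisfies $|t_i''-t_i'|\leq\eta$. By the Lemma, some matrix with class sizes $c_i$ has $\frac n2\Delta=G(t'')$.

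Compare the configurations of $t$ and $t''$. For $i>k$ only $R_i$ changes, by $t_i''\leq2\eta$. For $i\leq k$ only $P_i$ changes, by at most
\[
\Big|\frac1{t_i''}-\frac1{t_i'}\Big|+\frac{\eta(t_i-1)}{t_it_i'}\leq2\eta .
\]
All weights are at least $1$ on the segment between the two configurations, and the derivatives \eqref{eq:grad} have absolute value at most $1$. So $G(t'')\geq G(t)-2n\eta$, that is, $\Delta\geq\Gamma(\pi)-4/c_1$.

Multiplying all class sizes by a large integer shows that $\Gamma(\pi)$ is the supremum for the distribution $\pi$. \qed

\section{Proof Theorem 3.}
For $0<p\leq1$ put
\[
\psi_k(p)=\frac2n\Phi_k(1/p,\dots,1/p)=\frac{2k(n-k)}{n(1+p)(n+kp)} .
\]
This function is continuous and decreasing.

Let $\pi_n\leq\rho\pi_1$, and let $k$ and $t\in T_k$ attain the maximum in \eqref{eq:gamma}. Then
\[
\pi_1\sum_{i\leq k}(t_i-1)\leq\sum_{i\leq k}\pi_i(t_i-1)=\sum_{i>k}\pi_i\leq(n-k)\rho\pi_1 .
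\]
So the mean $\bar t$ of $t_1,\dots,t_k$ is at most $1/p_k$. Since $\Phi_k$ is symmetric and concave on $T_k$,
\[
\Gamma(\pi)=\frac2n\Phi_k(t)\leq\psi_k(1/\bar t\,)\leq\psi_k(p_k).
\]
Conversely, \eqref{eq:feas} gives, for every $\pi$ and every $k\leq n/2$,
\begin{equation}\label{eq:lorenz}
\Gamma(\pi)\geq\psi_k(L_k).
\end{equation}
For rational $\rho'\in[1,\rho]$, take $k$ classes of one size and $n-k$ classes that are $\rho'$ times as large. Then $L_k=k/(k+\rho'(n-k))$. Apply (2.) and let $\rho'\to\rho$. \qed

\section{Proof Theorem 4.}
The formula is (3.) with $\rho=1$ and $p_k=k/n$. Every distribution has $L_k\leq k/n$, so by \eqref{eq:lorenz} the uniform one minimises $\Gamma$.

With $x=k/n$ and $y=x+1/x$,
\[
\psi_k(k/n)=g(x):=\frac{2x(1-x)}{(1+x)(1+x^2)},\qquad g(x)^2=\frac{4(y-2)}{y^2(y+2)} .
\]
The logarithmic derivative of the last expression is $4/(y^2-4)-2/y$. On $y>2$ it changes sign once, from positive to negative, at $y=1+\sqrt5=2\varphi$. There
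\[
g^2=\frac{\varphi-1}{\varphi^2(\varphi+1)}=\varphi^{-5}.
\]
So $g\leq\varphi^{-5/2}$ on $(0,1)$, with equality at $x=\varphi-\sqrt\varphi=0.346\ldots$ As $n\to\infty$, this point is approximated by fractions $k/n\leq\frac12$. \qed
\end{appendices}

\end{document}
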